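# On a Short Proof of the Sample Complexity of Vanilla Model-Based Off-Policy Evaluation with Dependent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based off-policy evaluation fits a transition model to logged paths and computes the value of a target policy in that model. Karabag and Topcu (2023) bounded the number of paths that this method needs in a discounted Markov decision process, under partial or uniform coverage. Their proof chains three concentration inequalities to handle the dependence between transitions. We give a shorter, self-contained proof that needs no estimate of the number of visits to a state-action pair. We attach a weight to each visit, compute the expected product of the weights along a path as a geometric series, and apply Markov's inequality. Both terms of the sample complexity bound come out of this one computation. We recover the full theorem, with explicit constants and a single logarithmic factor, as well as its corollary for off-policy optimization.

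## 1 Introduction

In offline reinforcement learning, one policy generates the data and another policy is to be assessed. The most direct method treats the observed transition frequencies as the true dynamics. When the data are whole paths, these frequencies are awkward to analyze. The outcome of one transition affects whether the same state-action pair is sampled again, so each frequency is a ratio of two dependent random counts.

Karabag and Topcu (2023) proved that the method nevertheless has polynomial sample complexity. They show that many paths reach a given pair, that these paths produce many visits, and that the frequencies are accurate at every sufficiently large sample size. A comparison with two auxiliary decision processes then bounds the error in the value.

We replace the three probabilistic steps with one. After clearing the denominator, the event that a frequency is too large says that a sum over the paths is nonnegative. The paths are independent, so it suffices to know one exponential moment of one path. That moment has a closed form, because a path starts afresh whenever it returns to the pair.

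This paper makes two contributions:

1. We give an elementary tail bound for a transition frequency directly in terms of the number of paths.
2. We deduce the evaluation theorem of Karabag and Topcu for every value of their coverage parameter, together with their optimization corollary.

The contribution is the proof. The bound, and the way it distributes accuracy among the state-action pairs, are due to Karabag and Topcu.

Section 2 fixes notation, and Section 3 defines the problem and the estimator. Section 4 states the results and outlines the argument. Section 5 discusses earlier work. Appendix A contains the complete proofs.

## 2 Preliminaries

Let $\mathcal M=(\mathcal S,\mathcal A,\mathcal P,r,s_0)$ be a Markov decision process (MDP) with $S$ states, $A$ actions, and mean rewards in $[0,1]$. Discounting by $\gamma\in(0,1)$ is modeled by an absorbing, reward-free state $s_\circ$, which is entered with probability $1-\gamma$ from every other state under every action.

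Write $\mathcal S'=\mathcal S\setminus\{s_\circ\}$, and assume $s_0\in\mathcal S'$. A *pair* is an element $z=(s,a)$ of $\mathcal S'\times\mathcal A$. Its *row* $P_z=(\mathcal P(s,a,q))_{q\in\mathcal S'}$ is a nonnegative vector with sum $\gamma$.

For a stationary policy $\pi$, let $V^\pi_{\mathcal M}(s)$ be the expected total reward from $s$. For a path that starts at $s_0$ and follows $\pi$, we use three statistics:

- $x^\pi(z)$ is the expected number of visits to $z$;
- $\rho^\pi(z)$ is the probability of at least one visit to $z$;
- $\lambda^\pi(z)\le\gamma$ is the probability that a visit to $z$ is followed by a later one.

A $k$-th visit occurs with probability $\rho^\pi(z)\lambda^\pi(z)^{k-1}$, and the mean time to absorption is $1/(1-\gamma)$. Therefore

$$
x^\pi(z)=\frac{\rho^\pi(z)}{1-\lambda^\pi(z)},\qquad \sum_z x^\pi(z)=\frac1{1-\gamma}. \tag{1}
$$

## 3 Off-Policy Evaluation Problem

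The learner receives $N$ independent paths generated from $s_0$ by a stationary behavior policy $\pi^b$. It must estimate $V^{\pi^t}_{\mathcal M}(s_0)$ for a given stationary target policy $\pi^t$. As in Karabag and Topcu (2023), it knows $\gamma$ and the mean rewards. We abbreviate $x^{\pi^t}$ to $x^t$, and similarly write $x^b,\rho^b,\lambda^b$.

### 3.1 Vanilla Model Construction

Let $n_z$ count all visits to $z$ in the data, and let $n_z(q)$ count those with next state $q\in\mathcal S'$. The empirical row is $\tilde P_z(q)=n_z(q)/n_z$, with $\tilde P_z=0$ if $n_z=0$. The learner normalizes it to a nonnegative row $\hat P_z$ with sum $\gamma$. These rows define an MDP $\hat{\mathcal M}$, and the estimate is $V^{\pi^t}_{\hat{\mathcal M}}(s_0)$.

### 3.2 Normalization of the Empirical Rows

Karabag and Topcu describe two normalizations. Their main text uses Euclidean projection, which has the form $\hat P_z(q)=\max(\tilde P_z(q)-\tau,0)$ for a scalar $\tau$. Their appendix multiplies $\tilde P_z$ by a scalar. We cover both, and we allow any default row when $\tilde P_z=0$.

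In every case, the entries of $\hat P_z-\tilde P_z$ are all nonnegative or all nonpositive. Hence $\|\hat P_z-\tilde P_z\|_1=|\gamma-\sum_q\tilde P_z(q)|\le\|P_z-\tilde P_z\|_1$, and the triangle inequality gives

$$
\|\hat P_z-P_z\|_1\le 2\|\tilde P_z-P_z\|_1. \tag{2}
$$

## 4 Guarantees for Off-Policy Evaluation and Optimization

The following is an explicit form of the main theorem of Karabag and Topcu (2023). We use the conventions $1/0=\infty$ and $\max\emptyset=0$.

**Theorem 4.1.** *Fix $\varepsilon>0$, $\delta\in(0,1)$, and $\beta\in[0,1]$. Let*

$$
D=\Big\{z \;\Big|\; x^t(z)>0,\ \ \big(SA\,x^t(z)\big)^\beta\ge\tfrac{\varepsilon}{2}(1-\gamma)^{2-\beta}\Big\}.
$$

*Suppose that*

$$
N\ge\log\!\Big(\frac{2S^2A}{\delta}\Big)\,\max_{z\in D}\left(\frac{11\,\gamma\,S^{1+2\beta}A^{2\beta}}{(1-\gamma)^{4-2\beta}}\cdot\frac{x^t(z)^{2\beta}}{x^b(z)}\cdot\frac1{\varepsilon^2}+\frac1{\rho^b(z)}\right). \tag{3}
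$$

*Then $|V^{\pi^t}_{\mathcal M}(s_0)-V^{\pi^t}_{\hat{\mathcal M}}(s_0)|\le\varepsilon$ with probability at least $1-\delta$.*

Appendix A contains the proof.

To compare, the original statement requires

$$
N\ge\tilde{\mathcal O}\left(\min_{\beta\in[0,1]}\ \max_{z\in D}\ \max\left(\frac{S^{1+2\beta}A^{2\beta}\,x^t(z)^{2\beta}}{(1-\gamma)^{4-2\beta}\,x^b(z)\,\varepsilon^2},\ \frac1{\gamma\rho^b(z)}\right)\right).
$$

Our condition defining $D$ is the original one raised to the power $\beta$, so that it also makes sense at $\beta=0$. For each $\beta$, the right side of (3) is at most $12\log(2S^2A/\delta)$ times the maximum above. Since (3) is deterministic and the estimator does not involve $\beta$, we may optimize over $\beta$. Theorem 4.1 thus implies the original statement, including uniform coverage ($\beta=0$) and partial coverage ($\beta>0$).

**Outline of the proof of Theorem 4.1.** The dependence between samples is handled entirely by the following lemma about one entry of one row.

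**Lemma 4.2.** *Fix a pair $z$, a state $q\in\mathcal S'$, and numbers $\theta\in(0,1]$ and $c,L>0$. If*

$$
N\ge L\left(\frac1{\rho^b(z)}+\frac{e}{c\,\theta^2\,x^b(z)}\right),
$$

*then $|\tilde P_z(q)-P_z(q)|\le\theta\,(P_z(q)+c)$ with probability at least $1-2e^{-L}$.*

For each direction of error, we weight the visits to $z$ so that a large error forces the product of all weights to be at least $1$. We split the mean weight of a visit as $u+v$, according to whether the path does or does not return to $z$. The product $W$ along one path then satisfies

$$
\frac1{1-\mathbb E[W]}=\frac1{\rho^b(z)}+\frac{v}{\rho^b(z)\,(1-u-v)}.
$$

By Markov's inequality, this many paths reduce the bound on the failure probability by a factor of $e$. The two summands become the two terms of (3).

With $c=\gamma/S$, the tolerances in Lemma 4.2 add up to at most $2\gamma\theta$ over a row. We pass from rows to values by the classical simulation lemma, whose proof we include.

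**Lemma 4.3.** *For every stationary policy $\pi$,*

$$
|V^\pi_{\mathcal M}(s_0)-V^\pi_{\hat{\mathcal M}}(s_0)|\le\frac1{2(1-\gamma)}\sum_z x^\pi(z)\,\|\hat P_z-P_z\|_1.
$$

The theorem follows by taking $\theta$ proportional to $x^t(z)^{-\beta}$. Working entry by entry keeps $L$ logarithmic. A union bound over all sets of next states would instead multiply $1/\rho^b(z)$ by $S$.

**Comparison with the original proof.** The original argument imports a binomial Chernoff bound, a tail bound for sums of geometric variables (Janson 2018), and an $L_1$ deviation bound for empirical distributions (Weissman et al. 2003). It also takes a union bound over all sample sizes and inverts the resulting confidence radius. Lemma 4.2 replaces all of these with a geometric series and Markov's inequality. Even the possibility that a pair is never visited needs no separate estimate. Lemma 4.3 removes the two auxiliary MDPs.

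**Off-policy optimization.** For $\beta=0$, the required row accuracy is the same for all policies. This gives the optimization result of Karabag and Topcu.

**Corollary 4.4.** *Let $\pi^*$ and $\pi'$ be optimal stationary policies for $\mathcal M$ and $\hat{\mathcal M}$, respectively. If*

$$
N\ge\log\!\Big(\frac{2S^2A}{\delta}\Big)\,\max_z\left(\frac{44\,\gamma S}{(1-\gamma)^4\,x^b(z)\,\varepsilon^2}+\frac1{\rho^b(z)}\right),
$$

*then $0\le V^{\pi^*}_{\mathcal M}(s_0)-V^{\pi'}_{\mathcal M}(s_0)\le\varepsilon$ with probability at least $1-\delta$.*

## 5 Related Work

The closest work is Karabag and Topcu (2023), and we know of no other proof of their theorem. We take from them the use of the identity $x=\rho/(1-\lambda)$, the choice of a row accuracy proportional to $x^t(z)^{-\beta}$, and the concavity argument that sums these accuracies. The simulation lemma goes back to Kearns and Singh (2002), and its occupancy-weighted form is standard. Yin, Bai, and Wang (2021) and Ren et al. (2021) analyze model-based evaluation in finite-horizon problems under uniform coverage.

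Finite-sample analyses of empirical transition matrices commonly have two stages. One controls the visit counts, and the other controls the frequencies on the event that the counts are typical. Wolfer and Kontorovich (2019) proceed in this way for one path, and Leskelä and Dreveton (2026) do so for several. Their bounds involve spectral gaps of ergodic chains. A two-stage proof of Theorem 4.1 needs a tail bound for the counts as well as a martingale or coupling argument for the random sample size. Lemma 4.2 needs neither.

The ingredients of Lemma 4.2 are classical. The weight is the usual one in exponential-moment proofs of Bernstein-type inequalities (Chernoff 1952; Freedman 1975). Factoring a generating function at return times is a basic device of renewal theory, used for Markov additive processes by Ney and Nummelin (1987).

Among recent works, Banerjee and Alquier (2026) derive Bernstein inequalities for regenerative processes from truncated cycles and a stopped supermartingale. Bensimon, Kontorovich, and Wolfer (2026) also avoid visit counts by bounding an exponential moment of a whole path. They study a rounded estimator of an irreducible chain, with error measured by a Rényi divergence rate. Our observation is that, for terminating paths, the exact renewal formula already contains both terms of the Karabag–Topcu bound.

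## 6 Conclusion

We reproved the sample complexity bound for vanilla model-based off-policy evaluation with dependent samples. The proof treats paths as the independent units and accounts for the dependence inside a path by summing one geometric series. It covers both normalizations of the empirical model and also gives the guarantee for off-policy optimization.

## References

Banerjee, I.; and Alquier, P. 2026. Self-normalized Bernstein inequalities for regenerative processes and applications to learning without independence. arXiv:2610.30119.

Bensimon, E.; Kontorovich, A.; and Wolfer, G. 2026. Mixing-agnostic estimation of Markov chains. arXiv:2612.27428.

Chernoff, H. 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23(4): 493–507.

Freedman, D. A. 1975. On tail probabilities for martingales. *Annals of Probability* 3(1): 100–118.

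Janson, S. 2018. Tail bounds for sums of geometric and exponential variables. *Statistics & Probability Letters* 135: 1–6.

Karabag, M. O.; and Topcu, U. 2023. On the sample complexity of vanilla model-based offline reinforcement learning with dependent samples. In *AAAI*, 8195–8202. arXiv:2303.04268.

Kearns, M.; and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49: 209–232.

Leskelä, L.; and Dreveton, M. 2026. Robust estimation of a Markov chain transition matrix from multiple sample paths. *Statistica Neerlandica* 80(1): e70023.

Ney, P.; and Nummelin, E. 1987. Markov additive processes I. Eigenvalue properties and limit theorems. *Annals of Probability* 15(2): 561–592.

Ren, T.; Li, J.; Dai, B.; Du, S. S.; and Sanghavi, S. 2021. Nearly horizon-free offline reinforcement learning. In *NeurIPS*.

Weissman, T.; Ordentlich, E.; Seroussi, G.; Verdú, S.; and Weinberger, M. J. 2003. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, Hewlett-Packard Labs.

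Wolfer, G.; and Kontorovich, A. 2019. Minimax learning of ergodic Markov chains. In *ALT*.

Yin, M.; Bai, Y.; and Wang, Y.-X. 2021. Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. In *AISTATS*. arXiv:2007.03760.

---

# Supplementary Material

## A Proofs of Theorem 4.1 and Corollary 4.4

We prove the two lemmas first and then combine them.

**Proof of Lemma 4.2.** Write $p=P_z(q)$ and $\kappa=c\theta^2$. Let $\rho,\lambda,x$ be the statistics of $z$ under $\pi^b$. The hypothesis on $N$ forces $\rho>0$.

Fix a sign $\sigma\in\{-1,1\}$. Give each visit to $z$ the weight

$$
w=\exp(\theta Y-\theta^2p-\kappa),\qquad\text{where } Y=\sigma\big(\mathbf 1\{\text{the next state is }q\}-p\big).
$$

For a path started at a visit to $z$, we have $|Y|\le1$, $\mathbb E[Y]=0$, and $\mathbb E[Y^2]\le p$. Since $e^y\le1+y+y^2$ on $[-1,1]$, it follows that $\mathbb E[e^{\theta Y}]\le1+\theta^2p\le e^{\theta^2p}$. Thus $\mathbb E[w]\le e^{-\kappa}$. Also, $w\le e^{1-\kappa}$ always. Split $\mathbb E[w]=u+v$, where

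$$
u=\mathbb E\big[w\,\mathbf 1\{z\text{ is visited again}\}\big],\qquad v=\mathbb E\big[w\,\mathbf 1\{z\text{ is not visited again}\}\big].
$$

The two bounds on $w$ give

$$
1-u-v\ge1-e^{-\kappa}\ge\kappa e^{-\kappa},\qquad v\le e^{1-\kappa}(1-\lambda). \tag{4}
$$

Let $W$ be the product of the weights along a path from $s_0$, with the empty product equal to $1$. The weight of a visit is determined by the time the next visit occurs. By the strong Markov property at successive visits, the paths with exactly $k\ge1$ visits therefore contribute $\rho u^{k-1}v$ to $\mathbb E[W]$. Hence

$$
g:=1-\mathbb E[W]=\rho-\sum_{k\ge1}\rho u^{k-1}v=\rho\,\frac{1-u-v}{1-u}>0.
$$

By (4), (1), and the hypothesis on $N$,

$$
\frac1g=\frac1\rho+\frac{v}{\rho(1-u-v)}\le\frac1\rho+\frac{e(1-\lambda)}{\kappa\rho}=\frac1\rho+\frac{e}{\kappa x}\le\frac NL.
$$

The products $W_1,\dots,W_N$ of the sample paths are independent, so Markov's inequality gives

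$$
\Pr(W_1\cdots W_N\ge1)\le(1-g)^N\le e^{-L}.
$$

By the definition of the weights,

$$
\tfrac1\theta\log(W_1\cdots W_N)=\sigma\big(n_z(q)-p\,n_z\big)-\theta(p+c)\,n_z.
$$

With probability at least $1-2e^{-L}$, this is negative for both signs, that is, $|n_z(q)-p\,n_z|<\theta(p+c)\,n_z$. The strict inequality forces $n_z>0$, and dividing by $n_z$ proves the lemma. $\square$

**Proof of Lemma 4.3.** Let $V,\hat V\in\mathbb R^{\mathcal S'}$ be the value vectors of $\pi$ in the two models. Let $Q,\hat Q$ be its transition matrices restricted to $\mathcal S'$, whose row sums are $\gamma$. Subtracting the Bellman equations gives $(I-Q)(\hat V-V)=(\hat Q-Q)\hat V$. The $(s_0,s)$ entry of $(I-Q)^{-1}=\sum_{k\ge0}Q^k$ is the expected number of visits to $s$, so

$$
\hat V(s_0)-V(s_0)=\sum_z x^\pi(z)\,\langle\hat P_z-P_z,\hat V\rangle.
$$

The entries of $\hat P_z-P_z$ sum to zero, so we may subtract $\frac1{2(1-\gamma)}$ from every entry of $\hat V$ in each inner product. Since $0\le\hat V\le\frac1{1-\gamma}$, the shifted entries have absolute value at most $\frac1{2(1-\gamma)}$. This gives the claimed bound. $\square$

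**Proof of Theorem 4.1.** We consider only pairs with $x^t(z)>0$, since the others contribute nothing in Lemma 4.3. Set

$$
\theta_z=\frac{\varepsilon(1-\gamma)^{2-\beta}}{2\gamma\,\big(SA\,x^t(z)\big)^\beta},\qquad c=\frac\gamma S,\qquad L=\log\frac{2S^2A}\delta.
$$

If $\theta_z\le1$, then $z\in D$. Moreover,

$$
\frac{e}{c\,\theta_z^2}=\frac{4e\,\gamma\,S^{1+2\beta}A^{2\beta}\,x^t(z)^{2\beta}}{(1-\gamma)^{4-2\beta}\,\varepsilon^2}
$$

and $4e<11$, so (3) implies the hypothesis of Lemma 4.2 for $z$ and every $q\in\mathcal S'$. There are at most $S^2A$ such choices of $(z,q)$. With probability at least $1-\delta$, the conclusion of the lemma holds for all of them. On this event, summing over $q$ and applying (2) gives

$$
\|\hat P_z-P_z\|_1\le2\theta_z\sum_{q\in\mathcal S'}\Big(P_z(q)+\frac\gamma S\Big)\le4\gamma\theta_z. \tag{5}
$$

If $\theta_z>1$, the bound $\|\hat P_z-P_z\|_1\le4\gamma\theta_z$ holds automatically, because both rows are nonnegative with sum $\gamma$. Lemma 4.3, the weighted AM–GM inequality, and (1) now yield

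$$
\begin{aligned}
|V^{\pi^t}_{\mathcal M}(s_0)-V^{\pi^t}_{\hat{\mathcal M}}(s_0)|
&\le\frac{2\gamma}{1-\gamma}\sum_z x^t(z)\,\theta_z
=\varepsilon\sum_z\big((1-\gamma)x^t(z)\big)^{1-\beta}\Big(\frac1{SA}\Big)^{\beta}\\
&\le\varepsilon\sum_z\Big((1-\beta)(1-\gamma)x^t(z)+\frac\beta{SA}\Big)\le\varepsilon. \qquad\square
\end{aligned}
$$

**Proof of Corollary 4.4.** Repeat the derivation of (5) for all pairs, with the same $c$ and $L$ and with $\theta_z=\varepsilon(1-\gamma)^2/(4\gamma)$. The assumed bound on $N$ suffices because $16e<44$. With probability at least $1-\delta$, every row then satisfies $\|\hat P_z-P_z\|_1\le\varepsilon(1-\gamma)^2$. On this event, Lemma 4.3 and (1) bound the evaluation error of every stationary policy by $\varepsilon/2$. Consequently,

$$
V^{\pi'}_{\mathcal M}(s_0)\le V^{\pi^*}_{\mathcal M}(s_0)\le V^{\pi^*}_{\hat{\mathcal M}}(s_0)+\frac\varepsilon2\le V^{\pi'}_{\hat{\mathcal M}}(s_0)+\frac\varepsilon2\le V^{\pi'}_{\mathcal M}(s_0)+\varepsilon. \qquad\square
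$$
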